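# Minimax Estimation of Treatment Effects in the Maximal Complier Class without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

With a continuous instrument, the maximal complier class consists of everyone whose treatment the instrument can change. Existing estimators of the effect in this class require the instrument density to be bounded below at both extremes, for every covariate value. We determine how well the effect can be estimated when this positivity condition is dropped. The support of the instrument may be unknown, unbounded or dependent on the covariates, and no smoothness of the regressions in the instrument is assumed. The difficulty is governed by the dimension, two smoothness indices, and an exponent $\kappa$ measuring how many compliers respond only to rare instrument values. We prove upper and lower bounds with matching exponents for all $\kappa\le1$, and for $\kappa>1$ under an explicit side condition. The minimax rate has four regimes. In one of them the error cannot be reduced even by knowing the outcome and treatment regressions, so the usual doubly robust error bound is impossible. For every $\kappa$ we give a necessary and sufficient condition for the oracle exponent. The upper bound is attained by a recursive pseudo-outcome, which uses monotonicity to correct each tail of the instrument with data from wider tails. The results also cover average treatment effects identified at infinity.

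## 1 Introduction

Instrumental variables (IVs) allow causal effects to be learned despite unmeasured confounding. Under monotonicity, a binary instrument identifies the average effect among compliers (Imbens and Angrist, 1994). A continuous instrument identifies a family of such effects, indexed by the latent threshold at which a subject takes up treatment (Heckman and Vytlacil, 1999; Vytlacil, 2002; Kennedy et al., 2019).

Zeng et al. (2025) studied the most inclusive of these effects. Their *maximal complier class* contains the subjects whose treatment changes as the instrument moves from its minimum to its maximum. They reduce the problem to estimating two dose-response curves at the boundary. Their doubly robust estimator has error equal to an oracle rate plus a product of nuisance errors.

That result needs the conditional density of the instrument to be bounded away from zero at the ends of its range, where the assumption is hardest to believe. If the instrument is travel time to a hospital, every type of patient must sometimes face the longest travel time in the population, and sometimes the shortest. Rakshit et al. (2024) argue that positivity is implausible for the most common continuous instruments, and avoid it by changing the target to a smaller class of compliers. The edge-of-support estimator of Schindl et al. (2024) still assumes a density bounded below near a common endpoint.

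Identification does not need positivity. One can compare the endpoints of each subject's own instrument distribution, an idea going back to Heckman and Vytlacil (1999) and Frölich (2007). The open question is how accurately the resulting effect can be estimated when that distribution must be learned from the data.

In this paper we answer this question. Let $d$ be the covariate dimension, $\alpha$ the smoothness of the instrument distribution in the covariates, and $\beta$ that of the regressions at the edge of the support. In the leading case, the proportion of subjects who respond only to the most extreme fraction $t$ of their instrument values is $O(t)$. For $0\le\beta\le\alpha$, the minimax risk is then $n^{-1/D+o(1)}$, where

$$D=\max\Big\{3,\ \ 1+\frac d\alpha,\ \ \frac32+\frac{d+\beta}{\alpha+\beta},\ \ \frac{2d}{\alpha+\beta}\Big\}.$$

The oracle exponent $1/3$ is attainable exactly when $2\alpha\ge d$ and $3\alpha+\beta\ge2d$. Thus a unit of instrument smoothness is worth three units of regression smoothness in the second condition, and the first condition is needed even if the regressions are known. Theorem 1 treats general tails of order $t^\kappa$.

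Several lines of work are related. For selection models identified at infinity (Heckman, 1990), rates are known to depend on relative tail behavior (Andrews and Schafgans, 1998; Khan and Tamer, 2010; Armstrong, 2014). Our tail condition and oracle rate are of this familiar kind. What we add is the sharp cost of nonparametric covariate adjustment. Tan et al. (2026) give convergence rates for IV bounds in terms of nuisance rates. For dose-response curves, Bonvini and Kennedy (2022) give higher-order upper bounds under positivity, and Verdinelli and Wasserman (2026) estimate partial identification bounds without it. Minimax theory for binary exposures under positivity is due to Robins et al. (2009, 2017) and Kennedy et al. (2024). Hou and Li (2026) show that a rough covariate density can slow the estimation of conditional effects. We know of no earlier minimax theory for the maximal complier effect with continuous covariates.

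The paper is organized as follows. Section 2 defines the estimands and the model, and Section 3 states the minimax rate. Section 4 constructs the estimator, Section 5 gives the lower bounds, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Setup & Notation

We observe $n$ i.i.d. copies of $O=(X,Z,A,Y)$, with covariates $X\in[0,1]^d$, instrument $Z\in\mathbb R$, treatment $A\in\{0,1\}$ and outcome $Y$. The conditional distribution function $F(z\mid x)=\mathbb P(Z\le z\mid X=x)$ is continuous in $z$. We write $\pi$ for its density when one exists. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $X$.

A function is *$s$-smooth with norm at most $L$* if its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. A *dyadic* number is one of $1,1/2,1/4,\dots$. For dyadic $\delta$, the *$\delta$-cubes* are the cells of the regular partition of $[0,1]^d$ with side $\delta$. The constants $c,C$ and those hidden in $\lesssim$ depend only on the fixed parameters of the model.

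### 2.2 Identification Assumptions

**Assumption 1 (Consistency and Exclusion).** $Y=Y^A$, where the potential outcomes $Y^0,Y^1$ lie in $[0,1]$.

**Assumption 2 (Latent Threshold).** $A=1(Z\ge T)$ for an unobserved $T\in[-\infty,\infty]$.

**Assumption 3 (Unconfoundedness).** $Z$ is independent of $(T,Y^0,Y^1)$ given $X$.

Assumption 2 is the threshold form of monotonicity. The treatment and outcome regressions are $\lambda(x,z)=\mathbb P(T\le z\mid X=x)$ and $\mu(x,z)=\mathbb E[Y^{1(z\ge T)}\mid X=x]$. We make no positivity assumption.

### 2.3 Target Causal Estimands

Let $R=1-F(T\mid X)$ be a subject's chance of drawing an instrument value that leads to treatment. The instrument can change the subject's treatment exactly when $0<R<1$. Our targets are the size of this maximal complier class and the effect within it:

$$\Delta=\mathbb P(0<R<1),\qquad \psi=\mathbb E[Y^1-Y^0\mid 0<R<1].$$

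If $Z\in[0,1]$, positivity holds and $T$ has no atom at 1, these are the estimands of Zeng et al. (2025). If $0<R<1$ almost surely, $\psi$ is the average treatment effect.

Put $A^+=1(R>0)$, $A^-=1(R=1)$ and $Y^\pm=Y^{A^\pm}$. For $W\in\{A,Y\}$, define the *edge regressions* $m_W^\pm(x)=\mathbb E[W^\pm\mid X=x]$. Let $V=1-F(Z\mid X)$. The following identification argument is standard.

**Proposition 1.** *Under Assumptions 1–3, almost surely*

$$m^+_W(X)=\lim_{t\downarrow0}\mathbb E[W\mid X,V\le t],\qquad m^-_W(X)=\lim_{t\downarrow0}\mathbb E[W\mid X,V\ge1-t].$$

*Moreover $\Delta=\mathbb E[m_A^+(X)-m_A^-(X)]$ and $\Delta\psi=\mathbb E[m_Y^+(X)-m_Y^-(X)]$.*

The effect in any larger class of values of $(X,T)$ is not identified, since $Y^1$ is never observed when $R=0$ and $Y^0$ is never observed when $R=1$.

### 2.4 A Model without Positivity

Fix $\kappa,\alpha>0$, $\beta\in[0,\kappa\alpha]$, an integer $k\ge\lceil\max(\alpha,\beta)\rceil-1$, and constants $L_0\ge0$ and $L\ge1$. Let $\mathcal Q$ be the set of polynomials in $x$ of degree at most $k$ whose nonconstant coefficients are at most $L_0$ in absolute value. For $q\in\mathcal Q$, write $F_q(x)=F(q(x)\mid x)$.

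**Assumption 4 (Design and Relevance).** $X$ has an unknown density with values in $[1/L,L]$, and $\Delta\ge1/L$.

**Assumption 5 (Complier Tails).** $\mathbb P\{0<\min(R,1-R)\le t\}\le Lt^\kappa$ for all $t>0$.

**Assumption 6 (Instrument Smoothness).**

(a) For each $q\in\mathcal Q$, $F_q$ is the truncation to $[0,1]$ of an $\alpha$-smooth function with norm at most $L$.

(b) For each $t\in(0,1/4]$ and each cube of side at most $(t/L)^{1/\alpha}$, there are $q,q'\in\mathcal Q$ such that $1-F_q$ and $F_{q'}$ lie in $[t/2,2t]$ throughout the cube.

**Assumption 7 (Edge Smoothness).** For each dyadic $\delta$, each edge regression is within $L\delta^\beta$ in $\|\cdot\|_1$ of a function that is a polynomial of degree at most $k$ on every $\delta$-cube.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–7. It grows with $L$.

Assumption 6(b) asks that polynomials track the tail quantiles locally, to within a factor of two in probability. The truncation in (a) permits the density to jump at a moving endpoint. With suitable constants, Assumption 6 holds in each of the following settings.

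1. $\alpha\le1$ and $\sup_z|F(z\mid x)-F(z\mid x')|\lesssim\|x-x'\|^\alpha$. Take $L_0=0$. The support can be arbitrary.
2. $\pi$ is $\alpha$-smooth and bounded below on $[0,1]^{d+1}$, as in Zeng et al. (2025). Again take $L_0=0$.
3. $Z=z_0(X)+\sigma(X)\epsilon$, with $z_0,\sigma$ being $\alpha$-smooth, $\sigma$ bounded below, and $\epsilon$ an independent error with a smooth positive density on $[0,1]$. Take $q$ to be a Taylor polynomial of the quantile curve. If $T$ has a bounded conditional density, Assumption 5 holds with $\kappa=1$.
4. $Z=z_0(X)+\epsilon$, with $z_0$ being $\alpha$-smooth and $\epsilon$ independent standard normal. If $T\mid X$ is normal with bounded mean and variance $\sigma^2$, then $\psi$ is the average treatment effect and Assumption 5 holds for every $\kappa<1/\sigma^2$.

Assumption 7 holds if the edge regressions are $\beta$-smooth, and is vacuous when $\beta=0$. It also follows from smoothness of the ordinary regressions. The next lemma shows this and explains the range $\beta\le\kappa\alpha$: an edge regression inherits roughness from the movement of the edge.

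**Lemma 1.** *Suppose Assumptions 1–6 hold, and that $\mu(x,q(x))$ and $\lambda(x,q(x))$ are $\beta_0$-smooth in $x$, uniformly over $q\in\mathcal Q$. Then Assumption 7 holds with $\beta=\min(\beta_0,\kappa\alpha)$ and a larger $L$.*

When $L_0=0$, the hypothesis is simply smoothness of $\mu(\cdot,z)$ and $\lambda(\cdot,z)$ in the covariates.

## 3 Minimax Rates for the Maximal Complier Class

Define

$$\nu=\frac{\kappa+1}{\alpha+\beta},\qquad \chi=\frac{\nu\beta}{\kappa}\in[0,1],\qquad M=\nu d+\chi,$$

and let $D$ be the largest of

$$D_1=2\kappa+1,\qquad D_2=1+\frac d\alpha,\qquad D_3=\frac{D_1+M}{2},\qquad D_4=\nu d.$$

We will use the identities

$$\alpha\nu=1+\kappa(1-\chi),\qquad M=D_2+(1-\chi)(\kappa d/\alpha-1).\tag{1}$$

**Theorem 1.** *Suppose $\kappa\le1$, or more generally $\chi M\le D$. If $L$ is large enough, then for all large $n$,*

$$c\,n^{-\kappa/D}e^{-C\sqrt{\log n}}\ \le\ \inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\psi-\psi|\ \le\ C\,n^{-\kappa/D}(\log n)^C .$$

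*The same bounds hold for $\Delta$. For $\kappa>1$, the condition $\chi M\le D$ holds if $\kappa\beta\le\alpha$, if $\beta=\kappa\alpha$, if $D=D_1$, or if $d$ is sufficiently large.*

Each regime reflects a different obstacle.

- **$D_1$: few observations lie in the tails.** If $F$ were known, averaging over $\{V\le h\}$ would give error of order $h^\kappa+(nh)^{-1/2}$. This yields the oracle rate $n^{-\kappa/(2\kappa+1)}$.
- **$D_2$: rare instrument values look like impossible ones.** Some compliers then cannot be told apart from subjects who are never treated.
- **$D_3$: fine-scale confounding goes undetected.** Detecting it requires pairs of subjects with similar covariates, one in the extreme tail of mass $h$ and one in a tail of mass $h^\chi$.
- **$D_4$: the covariate density is unknown** at scales below $n^{-1/d}$.

All four occur. For $\kappa=1$ and $\alpha=3$, the pairs $(\beta,d)=(1,4),(3,8),(1,6),(1,8)$ make $D_1,D_2,D_3,D_4$, respectively, the unique maximum.

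The boundary of the oracle regime requires no side condition.

**Corollary 1.** *For every $\kappa>0$ and large enough $L$, the minimax risk is $n^{-\kappa/(2\kappa+1)+o(1)}$ if and only if*

$$2\kappa\alpha\ge d\qquad\text{and}\qquad(2\kappa+1)(\alpha+\beta)\ge(\kappa+1)(d+\beta/\kappa).$$

For example, if $\kappa=1$ and $\alpha\ge2d/3$, the rate $n^{-1/3}$ is attainable up to logarithms with an unknown support and no smoothness of $\mu$ or $\lambda$ in the covariates.

## 4 A Recursive Pseudo-outcome Estimator

Fix $W\in\{A,Y\}$ and write $m=m_W^+$. We construct a pseudo-outcome whose mean given $X$ is close to $m(X)$. The lower edge is handled in the same way, with $Z\le q(X)$ in place of $Z>q(X)$.

The idea is as follows. Let $\phi_t$ be an estimated weight supported on an upper tail of mass about $t$. Then $\phi_tW$ has conditional mean close to $\rho_tm$, where $\rho_t(x)=\mathbb E[\phi_t\mid X=x]$. We must remove $(\rho_t-1)m$. Split $\rho_t-1$ into components at finer and finer covariate scales, so that the $j$th has size about $2^{-j\kappa}$. That component can be multiplied by an estimate of $m$ whose bias is $2^{j\kappa}$ times our tolerance. By monotonicity and Assumption 5, such an estimate can be taken from a tail $2^j$ times wider. This is a problem of the original kind, so the construction is recursive.

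The use of pseudo-outcomes follows Kennedy et al. (2017). Fitting factors on separate undersmoothed samples follows Newey and Robins (2018). Pairing fine with coarse approximations is related to the truncations of Robins et al. (2017) and to multilevel Monte Carlo (Giles, 2008). The new ingredient is the recursion across tails of the instrument.

**Tuning.** Put

$$\bar D=\max(D,\chi M),\quad \alpha_0=\min(\alpha,1),\quad \ell=\log^2n,\quad N=\lfloor n/\ell\rfloor,\quad \tilde n=N\ell^{-3-d/\alpha_0}.$$

Let $h$ be the smallest dyadic number with $h\ge\tilde n^{-1/\bar D}$. The *levels* are $t=h,2h,\dots,2^{-5}$. Let $\bar\delta_t$ and $\delta_{t,j}$, $j\ge0$, be the largest dyadic numbers satisfying

$$\bar\delta_t\le(t/L)^{1/\alpha},\qquad \delta_{t,j}\le\ell^{-1/\alpha_0}(2^{-j\kappa}t)^{1/\alpha}.$$

**Step 1: Sample splitting.** Form a pilot sample and an evaluation sample, each of size $N$. For each level form two further samples $\mathcal D_t,\mathcal D'_t$, with independent Poisson($N$) sizes. If more than $n$ observations are needed, return zero.

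**Step 2: Tail weights.** For each level $t$ and each $\bar\delta_t$-cube, choose $q\in\mathcal Q$ by any measurable rule, subject to the following requirement. In every $\delta_{t,0}$-cube $Q$ that it contains, the fraction $\hat s_Q$ of pilot observations with $Z>q(X)$ must lie in $[t/4,4t]$. If no such $q$ exists, return zero. Otherwise set

$$\phi_t(O)=1\{Z>q(X)\}/\hat s_Q\qquad\text{for }X\in Q.$$

**Step 3: Regression.** Given a sample and a function $\xi(O)$, let $\hat S_\delta\xi$ be the least squares fit of $\xi$ by a polynomial in $X$ of degree at most $k$, computed separately on each $\delta$-cube $Q$. Set the fit to zero on $Q$ if

$$\hat{\mathbf G}_Q=(N\delta^d)^{-1}\sum_{X_i\in Q}\mathbf g_Q(X_i)\mathbf g_Q(X_i)^\top$$

has an eigenvalue below $1/(2L)$. Here $\mathbf g_Q$ is a Lebesgue-orthonormal polynomial basis on $[0,1]^d$, composed with the affine map from $Q$ to $[0,1]^d$.

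**Step 4: Recursion.** Put $\xi_t=0$ for $t>2^{-5}$ and go through the levels in decreasing order. At level $t$, let $J$ be the least integer $j\ge1$ with $2^jt\ge t^\chi$. Put $\hat\rho_0=1$, and compute

$$\hat\rho_j=\hat S_{\delta_{t,j}}\phi_t\ \text{ on }\mathcal D_t\quad(1\le j\le J),\qquad \hat m=\hat S_{\delta_{t,J}}\xi_{2^Jt}\ \text{ on }\mathcal D_t'.$$

Define

$$\xi_t=\phi_tW-\sum_{j=1}^J(\hat\rho_j-\hat\rho_{j-1})\,\xi_{2^jt}-(\phi_t-\hat\rho_J)\,\hat m.\tag{2}$$

**Step 5: Averaging.** Let $\hat\theta_W^+$ be the mean of $\xi_h$ over the evaluation sample, and define $\hat\theta_W^-$ analogously. Let $\hat\Delta$ be $\hat\theta_A^+-\hat\theta_A^-$ truncated to $[1/L,1]$. Let $\hat\psi$ be $(\hat\theta_Y^+-\hat\theta_Y^-)/\hat\Delta$ truncated to $[-1,1]$.

**Theorem 2.** *For all $\kappa,\alpha>0$ and $\beta\in[0,\kappa\alpha]$, and all large $n$,*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E\big[|\hat\psi-\psi|+|\hat\Delta-\Delta|\big]\lesssim h^\kappa\lesssim n^{-\kappa/\bar D}(\log n)^C.$$

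The estimator never estimates a conditional density or an endpoint of the support.

## 5 Minimax Lower Bounds

**Theorem 3.** *For all $\kappa,\alpha>0$ and $\beta\in[0,\kappa\alpha]$, if $L$ is large enough, then for all large $n$ the minimax risks for $\psi$ and $\Delta$ over $\mathcal P$ are at least a constant times*

$$n^{-\kappa/D_1}+n^{-\kappa/D_3}+\big(n^{-\kappa/D_2}+n^{-\kappa/D_4}\big)e^{-C\sqrt{\log n}}.$$

*Moreover:*

*(i) The bound holds even if $Z\in[0,1]$, $\pi$ is $\alpha$-smooth in $(x,z)$, and $\mu,\lambda$ are $\beta$-smooth in $x$ (when $\beta>0$) and have bounded derivatives of every order in $z$.*

*(ii) The $D_2$ term is a lower bound even if the whole law of $(X,T,Y^0,Y^1)$ is known. When $\kappa\alpha\le1$, the regressions $\mu,\lambda$ can in addition be taken not to depend on $x$.*

Both parts contrast with the theory under positivity. There, extra smoothness in $z$ improves the rate, and the nuisance remainder vanishes when the regressions are known (Zeng et al., 2025, Theorem 1). By (i), smoothness of the regressions in $z$ does not improve the rate in Theorem 1. By (ii), when $2\kappa\alpha<d$, no estimator can have error bounded by the oracle rate plus a product of instrument and regression errors.

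For $\kappa=1$, the $D_2$ term has the exponent $\alpha/(\alpha+d)$ familiar from estimating a support boundary (Korostelev and Tsybakov, 1993). Our proof treats it as a support-size problem and uses moment matching, as in Wu and Yang (2019). The $D_3$ construction adapts the paired perturbations of Robins et al. (2009) so that they respect monotonicity.

## 6 Discussion

The effect in the maximal complier class can be estimated without positivity, and we have determined the best exponent for doing so. Monotonicity, usually regarded as an identifying assumption, also shapes the rate. It limits how much the regressions can change within a tail, which lets moderate instrument values remove confounding at extreme ones.

The results have limits. The bounds differ by a factor $e^{O(\sqrt{\log n})}$. When $\kappa>1$ and $\alpha/\kappa<\beta<\kappa\alpha$, there may be finitely many dimensions with $\chi M>D$. For these we only locate the exponent between $\kappa/(\chi M)$ and $\kappa/D$. We have not determined the rate for edge regressions smoother than $\kappa\alpha$. Smaller models can allow faster rates, including the model of Zeng et al. (2025) with positivity and high smoothness in $z$. Finally, our estimator is designed to establish what is attainable. It uses the model parameters for tuning and splits the sample many times. A practical adaptive version with a limiting distribution would be valuable.

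## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics*, 181.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics*, 139.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review*, 80.

Heckman, J. J. and Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *PNAS*, 96.

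Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52.

Kennedy, E. H., Lorch, S., and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *JRSS B*, 81.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B*, 79.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

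Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rakshit, P., Levis, A. W., and Keele, L. (2024). Local effects of continuous instruments without positivity. arXiv:2409.07350.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45.

Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Schindl, K., Shen, S., and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Tan, J., Blanchet, J., and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

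Verdinelli, I. and Wasserman, L. (2026). Causal inference for continuous treatments without positivity. arXiv:2612.43861.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica*, 70.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H., and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

# Appendix

Throughout, $n$ is large. From the definitions and (1), every level $t$ satisfies

$$\tilde n\,t^{\bar D}\ge1,\qquad t^\chi\le2^Jt\le2t^\chi,\qquad J\lesssim\log n,\qquad \ell^{-1/\alpha_0}t^\nu\lesssim\delta_{t,J}\le t^\nu.\tag{3}$$

Since $\bar D\ge D_2$ and $\bar D\ge D_4$, it follows that

$$Nt\,\delta_{t,0}^d\gtrsim\ell^3,\qquad N\delta_{t,j}^d\gtrsim\ell^3\quad(0\le j\le J).\tag{4}$$

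## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 1

Consider $m_Y^+$; the other cases are the same. Let $t=L\delta^\alpha$. If $t>1/4$, approximate by zero. Otherwise take $q$ from Assumption 6(b) on each $\delta$-cube. If $T\le q(X)$, then $R\ge t/2>0$. If $T>q(X)$, then $R\le2t$. Hence

$$|m_Y^+(X)-\mu(X,q(X))|\le\mathbb P(0<R\le2t\mid X).$$

The right side has mean $O(\delta^{\kappa\alpha})$. On each cube, $\mu(x,q(x))$ is within $O(\delta^\beta)$ of a Taylor polynomial of degree at most $k$. ∎

### A.2 The Tail Weights

**Lemma 2.** *With probability at least $1-1/n$, Step 2 succeeds and the following hold at every level, where $\rho_t(x)=\mathbb E[\phi_t(O)\mid X=x]$ with the pilot sample fixed.*

*(a) $0\le\phi_t\le4/t$, and $\phi_t=0$ unless $V\le6t$.*

*(b) $\|\rho_t-1\|_\infty\lesssim1/\ell$.*

*(c) On each $\delta_{t,0}$-cube, $\rho_t$ is $\alpha$-smooth with norm $O(1/t)$.*

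*Proof.* For a $\delta_{t,0}$-cube $Q$, let $s_Q(q)=\mathbb P\{Z>q(X)\mid X\in Q\}$, and let $\hat s_Q(q)$ be the corresponding pilot frequency. By (4) and a Chernoff bound, $Q$ contains at least $c\ell^3/t$ pilot observations, except with probability $e^{-\ell}$.

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$ and $n'$ i.i.d. observations, with probability $1-\eta$, every set has true and empirical probabilities satisfying

$$|\hat s-s|^2\lesssim\max(s,\hat s)\,\frac{v\log(2n'+1)+\log(8/\eta)}{n'}.$$

The sets $\{z>q(x)\}$ have bounded VC dimension. Take $\eta=e^{-\ell}$ and a union bound over the $O(n\log n)$ pairs $(t,Q)$. With probability at least $1-1/n$,

$$|\hat s_Q(q)-s_Q(q)|\lesssim\ell^{-1}\sqrt{t\max\{s_Q(q),\hat s_Q(q)\}}\qquad\text{for all }t,Q,q.$$

On this event the polynomial from Assumption 6(b) meets the requirement of Step 2. Also, any $q$ that meets it has $s_Q(q)=\hat s_Q\{1+O(1/\ell)\}$.

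Fix the chosen $q$ on a $\bar\delta_t$-cube $\bar Q$. By Assumption 6(a), $1-F_q$ is the truncation of an $\alpha$-smooth function $G$. By the intermediate value theorem, each $\delta_{t,0}$-cube $Q\subset\bar Q$ contains a point at which $G=s_Q(q)\in[t/5,5t]$.

Let $P$ be the Taylor polynomial of $G$ at the center of $\bar Q$, so that $|G-P|\lesssim\bar\delta_t^\alpha\lesssim t$ on $\bar Q$. Equivalence of norms on polynomials gives $\sup_{\bar Q}\|\nabla P\|\lesssim\sup_{\bar Q}|P|/\bar\delta_t$. Therefore

$$\sup_{\bar Q}|P|\lesssim t+(\delta_{t,0}/\bar\delta_t)\sup_{\bar Q}|P|.$$

Since $\delta_{t,0}/\bar\delta_t\lesssim\ell^{-1/\alpha_0}\to0$, we get $\sup_{\bar Q}|P|\lesssim t$. If $\alpha>1$, this and $\|\nabla(G-P)\|\lesssim\bar\delta_t^{\alpha-1}$ give $\|\nabla G\|\lesssim t/\bar\delta_t$. If $\alpha\le1$, we use the Hölder condition directly. In both cases the oscillation of $G$ on $Q$ is at most $Ct(\delta_{t,0}/\bar\delta_t)^{\alpha_0}\lesssim t/\ell$.

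Thus $G=\hat s_Q\{1+O(1/\ell)\}\in(0,6t]$ on $Q$. The truncation is inactive there, and $\rho_t=G/\hat s_Q$. All three claims follow. ∎

### A.3 Regressions and Products

Let $\xi(O)$ be a random function, evaluated at an independent observation $O$. Let $\xi^\circ(x)$ be its mean given $X=x$ with the function held fixed, and let $\bar\xi(x)=\mathbb E\,\xi^\circ(x)$. Define

$$\|\xi\|_*=\operatorname*{ess\,sup}_x\mathbb E[\xi(O)^2\mid X=x]^{1/2}+\sqrt N\sup_{\|f\|_2\le1}\operatorname{sd}\Big(\int f\xi^\circ\,d\mathbb P\Big).$$

The first expectation averages over both sources of randomness, and $f$ ranges over nonrandom functions of $x$. This quantity satisfies the triangle inequality.

**Lemma 3.** *Let $N\delta^d\ge\ell$, and compute $\hat S_\delta\xi$ on a sample of Poisson($N$) size that is independent of $\xi$.*

*(a) $\mathbb E\,\hat S_\delta\xi=\Lambda_\delta\bar\xi$, where $\Lambda_\delta$ is a nonrandom linear operator with norm $O(1)$ on $L_1$, $L_2$ and $L_\infty$. If $g$ is a polynomial of degree at most $k$ on each $\delta$-cube, then $|\Lambda_\delta g-g|\lesssim e^{-c\ell}|g|$.*

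*(b) $\|\hat S_\delta\xi\|_*\lesssim\|\xi\|_*$ and $\sup_x\operatorname{Var}\{\hat S_\delta\xi(x)\}\lesssim\|\xi\|_*^2/(N\delta^d)$.*

*Proof.* The eigenvalues of $\mathbb E\hat{\mathbf G}_Q$ are at least $1/L$. By Bernstein's inequality for Poisson sums, applied to each entry, the fit on $Q$ is set to zero with probability at most $Ce^{-cN\delta^d}$.

For $x\in Q$ we have $\hat S_\delta\xi(x)=\sum_{X_i\in Q}\omega_i(x)\xi(O_i)$. The weights depend only on the covariates and satisfy $|\omega_i(x)|\lesssim(N\delta^d)^{-1}$. Define $\Lambda_\delta g(x)=\mathbb E\sum_i\omega_i(x)g(X_i)$. Then $|\Lambda_\delta g(x)|\lesssim\delta^{-d}\int_Q|g|\,d\mathbb P$, which gives the operator bounds. Polynomials are reproduced unless the fit is set to zero. This proves (a).

For (b), first condition on the function $\xi$. Let $g_Q$ be its population least squares polynomial on $Q$, and let $v_Q=\delta^{-d}\,\mathbb E[\xi^2\,1(X\in Q)\mid\xi]$. When the fit is not set to zero,

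$$\hat S_\delta\xi-g_Q=\mathbf g_Q^\top\hat{\mathbf G}_Q^{-1}\frac1{N\delta^d}\sum_{X_i\in Q}\mathbf g_Q(X_i)\{\xi(O_i)-g_Q(X_i)\}.$$

The sum has mean zero and second moment $O(N\delta^dv_Q)$. When the fit is set to zero, the difference is $-g_Q$, and $\sup_Qg_Q^2\lesssim v_Q$. Hence

$$\mathbb E\Big[\sup_Q|\hat S_\delta\xi-g_Q|^2\,\Big|\,\xi\Big]\lesssim\frac{v_Q}{N\delta^d}.$$

Under Poisson sampling the fits on different cubes are conditionally independent. By Cauchy–Schwarz on each cube,

$$\operatorname{Var}\Big(\int f\,\hat S_\delta\xi\,d\mathbb P\,\Big|\,\xi\Big)\lesssim\frac1N\sum_Qv_Q\|f1_Q\|_2^2 ,$$

and $\mathbb E\,v_Q\lesssim\|\xi\|_*^2$. The conditional mean of the integral is $\int(\Lambda_\delta^*f)\,\xi^\circ\,d\mathbb P$, where $\Lambda_\delta^*$ is the adjoint. Its variance is $O(\|\xi\|_*^2\|f\|_2^2/N)$. The total variance of the integral therefore has the same bound.

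Evaluating a piecewise polynomial at a point is integration against a function $f$ with $\|f\|_2^2\lesssim\delta^{-d}$. This gives the pointwise variance bound. Together with $|\Lambda_\delta\bar\xi|\lesssim\|\xi\|_*$, these bounds prove (b). ∎

**Lemma 4.** *Let $g$ be a random function of $X$ that is independent of $\xi$. Then $\overline{g\xi}=\bar g\,\bar\xi$ and*

$$\|g\xi\|_*\le\sup_x\{\mathbb E\,g(x)^2\}^{1/2}\,\|\xi\|_*+\|\bar\xi\|_\infty\|g\|_*.$$

*Proof.* First and second moments given $X=x$ factor by independence. Also,

$$\operatorname{Var}\int fg\xi^\circ d\mathbb P=\mathbb E\operatorname{Var}\Big(\int fg\xi^\circ d\mathbb P\,\Big|\,g\Big)+\operatorname{Var}\int f\bar\xi g\,d\mathbb P.$$

Apply the definition of $\|\xi\|_*$ to the first term, with test function $fg$. Apply the definition of $\|g\|_*$ to the second, with test function $f\bar\xi$. ∎

## B Proof of Main Results

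### B.1 Proof of Proposition 1

Since $F(\cdot\mid x)$ is continuous, $V$ is uniform and independent of $(X,T,Y^0,Y^1)$. If $Z\ge T$ then $V\le R$, and if $Z<T$ then $V\ge R$. As $\mathbb P(V=R)=0$, we have $A=1(V\le R)$ almost surely. Consequently, almost surely,

$$|W-W^+|\le1(0<R<V),\qquad |W-W^-|\le1(V\le R<1).\tag{5}$$

So $|\mathbb E[W\mid X,V\le t]-m_W^+(X)|\le\mathbb P(0<R\le t\mid X)\to0$, and likewise at the lower edge. Finally, $A^+-A^-=1(0<R<1)$ and $Y^+-Y^-=(Y^1-Y^0)1(0<R<1)$. ∎

### B.2 Proof of Theorem 2

Step 1 needs $O(n/\log n)$ observations on average, so it fails with probability $O(1/n)$. Since the estimators are bounded, we may suppose that it draws from an infinite sample. We may also condition on a pilot sample for which Lemma 2 holds.

The function $\xi_s$ depends only on the samples at levels $s$ and above. Hence in (2), $\hat\rho_j-\hat\rho_{j-1}$ is independent of $\xi_{2^jt}$, and $\phi_t-\hat\rho_J$ is independent of $\hat m$. By (4), Lemma 3 applies to every regression.

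**Bias.** Write $\bar\rho_j=\mathbb E\hat\rho_j$ and $\Lambda=\Lambda_{\delta_{t,J}}$. For $j\ge1$, Lemmas 2(c) and 3(a) give $\|\bar\rho_j-\rho_t\|_\infty\lesssim\delta_{t,j}^\alpha/t+e^{-c\ell}$. Using Lemma 2(b) for $j=0$, we obtain

$$\|\bar\rho_j-\rho_t\|_\infty\lesssim2^{-j\kappa}/\ell,\qquad0\le j\le J.\tag{6}$$

Take means in (2) and subtract the telescoping identity

$$m=\rho_tm-\sum_{j=1}^J(\bar\rho_j-\bar\rho_{j-1})m-(\rho_t-\bar\rho_J)m.$$

This gives

$$\bar\xi_t-m=\big(\overline{\phi_tW}-\rho_tm\big)-\sum_{j=1}^J(\bar\rho_j-\bar\rho_{j-1})(\bar\xi_{2^jt}-m)-(\rho_t-\bar\rho_J)(\Lambda\bar\xi_{2^Jt}-m).\tag{7}$$

By unconfoundedness, $\mathbb E[\phi_tW^+\mid X]=\rho_tm$. By (5) and Lemma 2(a), the first term of (7) is at most $\rho_t\,\mathbb P(0<R\le6t\mid X)$ in absolute value. Its $L_1$ norm is therefore $O(t^\kappa)$. Next, Assumption 7, Lemma 3(a) and (3) give

$$\|\Lambda m-m\|_1\lesssim t^{\nu\beta}=t^{\kappa\chi}\le(2^Jt)^\kappa.$$

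Put $e_t=t^{-\kappa}\|\bar\xi_t-m\|_1$. From (6) and (7),

$$e_t\le C+\frac C\ell\sum_{j=1}^Je_{2^jt},\qquad \|\bar\xi_t\|_\infty\le C+\frac C\ell\sum_{j=1}^J\|\bar\xi_{2^jt}\|_\infty.$$

Both quantities are bounded for $t>2^{-5}$, and $CJ/\ell\le1/2$. Downward induction gives, at all levels,

$$\|\bar\xi_t-m\|_1\lesssim t^\kappa,\qquad\|\bar\xi_t\|_\infty\lesssim1.\tag{8}$$

**Variance.** By Lemma 2, $\|\phi_t\|_*$ and $\|\phi_tW\|_*$ are $O(t^{-1/2})$. Lemma 3(b), (6) and (8) then give

$$\|\hat\rho_j\|_*\lesssim t^{-1/2},\qquad \sup_x\{\mathbb E(\hat\rho_j-\hat\rho_{j-1})^2(x)\}^{1/2}\lesssim\ell^{-1}+(Nt\delta_{t,j}^d)^{-1/2},$$

$$\|\hat m\|_*\lesssim\|\xi_{2^Jt}\|_*,\qquad\sup_x\{\mathbb E\,\hat m(x)^2\}^{1/2}\lesssim1+(N\delta_{t,J}^d)^{-1/2}\|\xi_{2^Jt}\|_*.$$

Apply Lemma 4 to each product in (2). In the sum take $g=\hat\rho_j-\hat\rho_{j-1}$, and in the last term take $g=\hat m$. With $v_t=\sqrt t\,\|\xi_t\|_*$, the result is

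$$v_t\lesssim\log n+\sum_{j=1}^J\big\{\ell^{-1}+(N2^jt\,\delta_{t,j}^d)^{-1/2}\big\}v_{2^jt}.\tag{9}$$

Define

$$\Gamma(t,s)=\tilde n^{-1}t^{-(\kappa+1)d/\alpha}s^{\kappa d/\alpha-1},\qquad\Omega(t)=\max(1,\ t^{-M}/\tilde n).$$

For $s=2^jt$, the definition of $\delta_{t,j}$ gives $(Ns\,\delta_{t,j}^d)^{-1}\lesssim\ell^{-3}\Gamma(t,s)$. We claim that for every level $t$ and all $s\in[t,t^\chi]$,

$$\max\{1,\Gamma(t,s)\}\,\Omega(s)\le\Omega(t).\tag{10}$$

The logarithm of the left side is convex in $\log s$, so it is enough to check the two endpoints.

- At $s=t$, we have $\Gamma(t,t)=t^{-D_2}/\tilde n\le1$, because $\bar D\ge D_2$.
- At $s=t^\chi$, identity (1) gives $\Gamma(t,t^\chi)=t^{-M}/\tilde n$. Also $\Omega(t^\chi)=1$, because $\bar D\ge\chi M$.

This proves (10). Up to a constant factor it extends to $s\le2t^\chi$. Dividing (9) by $\Omega(t)^{1/2}$ now gives

$$\frac{v_t}{\Omega(t)^{1/2}}\le C\log n+\frac C\ell\sum_{j=1}^J\frac{v_{2^jt}}{\Omega(2^jt)^{1/2}}.$$

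By downward induction, $v_t^2\lesssim\ell\,\Omega(t)$.

**Conclusion.** By (8), the bias of $\hat\theta_W^+$ for $\mathbb E\,m(X)$ is $O(h^\kappa)$. Conditioning on the function $\xi_h$ shows that

$$\operatorname{Var}(\hat\theta_W^+)\le\frac{\|\xi_h\|_*^2}N\lesssim\frac{\Omega(h)}{\tilde nh}\le\max\big(h^{\bar D-1},\,h^{2\bar D-M-1}\big)\le h^{2\kappa}.$$

The last step uses $\bar D\ge D_1$ and $\bar D\ge D_3$. The lower edge is symmetric. Proposition 1 and $\Delta,\hat\Delta\ge1/L$ complete the proof. ∎

### B.3 Proof of Theorem 3

**A family of laws.** Fix four disjoint closed intervals in $(0,1)$, called zones $0,1,2,3$ from left to right. Gap $j$ is the interval between zones $j-1$ and $j$. Within each zone $Z$ has a fixed $C^\infty$ density supported there, and within each gap so does $T$.

Let $0<H\le1/4$ and $0\le p(x)\le H$, and let $w_2,w_3\ge0$ satisfy $w_2+w_3\le1/4$. Given $X=x$, draw $Z$ and $T$ independently as follows.

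- $Z$ falls in zones $0,1,2,3$ with probabilities $\tfrac12,\ \tfrac12-H,\ H-p(x),\ p(x)$.
- $T=-\infty$ with probability $\tfrac14$. It falls in gaps $1,2,3$ with probabilities $\tfrac14,\ w_2(x),\ w_3(x)$. Otherwise $T=\infty$.

Set $Y^0=0$ and $Y^1=1(T\in\text{gap }1)$. In gaps $1,2,3$ we have $R=\tfrac12,\ H,\ p(X)$, respectively. The only nonconstant edge regression is $m_A^+=\tfrac12+w_2+w_31(p>0)$, and

$$\Delta=\tfrac14+\mathbb E[w_2+w_31(p>0)]\in[\tfrac14,\tfrac12],\qquad\psi=\frac1{4\Delta}.$$

It therefore suffices to treat $\Delta$.

In zones 0 and 1, the conditional law of $(A,Y)$ is fixed. In zone $j\in\{2,3\}$, the values $(1,1),(1,0),(0,0)$ have probabilities $\tfrac14,\ r_j,\ \tfrac34-r_j$, where $r_2=\tfrac14+w_2$ and $r_3=r_2+w_3$.

Assumption 6 holds for large $L$ provided that

$$p\text{ is }\alpha\text{-smooth with norm }O(1),\qquad p(x)\le\tfrac32p(x')+C\|x-x'\|^\alpha\ \text{ for all }x,x'.\tag{11}$$

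Part (a) is immediate. For (b), note that $1-F(z\mid x)=c_0(z)+c_1(z)p(x)$ with $c_0\ge0$ and $0\le c_1\le1$. Hence $1-F(z\mid\cdot)$ also satisfies the inequality in (11). Take $q$ to be a constant for which $1-F_q=t$ at the center of the cube. The lower tail does not depend on $x$.

Claim (i) follows from the smooth zone and gap densities, together with the smoothness of $p,w_2,w_3$ checked below.

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Theorem 2.15), combined with Chebyshev's inequality, in the following form. Suppose two priors on $\mathcal P$ give mixture laws for the sample at total variation distance at most $1/2$. Suppose the prior means of $\Delta$ differ by $\epsilon_n$, and both prior variances are $o(\epsilon_n^2)$. Then the minimax risk is at least $c\epsilon_n$.

Below, $K=\lceil3\sqrt{\log n}\rceil$, all priors are independent across cubes, and $X$ is uniform unless stated otherwise.

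**The term $D_1$.** Take $H=h=n^{-1/D_1}$ and $p=w_3=0$. Compare $w_2=0$ with $w_2=ch^\kappa$. Both laws are in $\mathcal P$. The Kullback–Leibler divergence between the samples is $O(c^2nh^{2\kappa+1})=O(c^2)$, and $\Delta$ differs by $ch^\kappa$. Take $c$ small.

**The term $D_2$.** Define $h$ by $nh^{D_2}=e^{-\sqrt{\log n}}$. Let $\delta$ be the largest dyadic number not exceeding $h^{1/\alpha}$. On a $\delta$-cube $Q$ with center $x_Q$, put $B_0(x)=(1-16\|x-x_Q\|^2/\delta^2)_+$ and

$$H=h,\qquad p=h\,u_QB_0^\alpha,\qquad w_2=0,\qquad w_3=(hB_0^\alpha/K)^\kappa,$$

where $u_Q\in\{0,1/K,\dots,1\}$.

The function $p$ is $\alpha$-smooth and $p^{1/\alpha}$ is Lipschitz, both with bounded norms, so (11) holds. Wherever $p>0$ we have $w_3\le p^\kappa$, which gives Assumption 5. Both $w_3$ and $w_31(p>0)$ are $\kappa\alpha$-smooth with bounded norm, which gives Assumption 7.

Let $Ku_Q$ be Binomial$(K,1/2)$, conditioned to be even under the first prior and odd under the second. Since

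$$\sum_{i=0}^K(-1)^i\binom KiP(i)=0\qquad\text{for every polynomial }P\text{ of degree less than }K,\tag{12}$$

the two priors have the same first $K-1$ moments.

Let $E_Q$ be the event that $X\in Q$ and $Z$ is in zone 2 or 3. Its probability is $H\delta^d$ whatever the parameters, and the law of an observation outside $\bigcup_QE_Q$ is fixed. Given $E_Q$, the density of an observation is affine in $u_Q$. So the two mixtures agree on the event that every $E_Q$ contains fewer than $K$ observations. The complement has probability at most

$$\delta^{-d}(nh\delta^d)^K\le\delta^{-d}n^{-3}\to0.$$

Now $\Delta=\tfrac14+\sum_Q1(u_Q>0)\int_Qw_3$. The probability that $u_Q=0$ is $2^{1-K}$ under the first prior and zero under the second. The prior means therefore differ by

$$\epsilon_n\asymp2^{-K}(h/K)^\kappa\ge n^{-\kappa/D_2}e^{-C\sqrt{\log n}}.$$

The prior variances are $O\{\delta^d(h/K)^{2\kappa}\}=o(\epsilon_n^2)$. This proves the bound.

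The law of $(X,T,Y^0,Y^1)$ is the same throughout this construction, which gives the first part of (ii). If $\kappa\alpha\le1$, we may instead take the constant $w_3=(h/K)^\kappa$. Since $\mathbb P(0<B_0\le y)\lesssim y$, gap 3 then contributes at most

$$C(h/K)^\kappa\min\{1,(Kt/h)^{1/\alpha}\}\le Ct^\kappa$$

to the probability in Assumption 5. Assumption 7 follows from Lemma 1, and the rest of the argument is unchanged.

**A common construction for $D_3$ and $D_4$.** For small $h$, let $\delta$ be the largest dyadic number not exceeding $h^\nu$. Put

$$H=h^\chi/4,\qquad a=h^{\kappa(1-\chi)}/5,\qquad b=h^{\kappa\chi}/20.$$

By (1),

$$ha\asymp\delta^\alpha,\qquad b\asymp\delta^\beta\asymp H^\kappa,\qquad ab\asymp h^\kappa.\tag{13}$$

Split each $\delta$-cube in half along the first coordinate. Let $\varsigma=1$ on the left half and $\varsigma=-1$ on the right half. On each cube let $B$ be a rescaled copy of a fixed nonzero $C^\infty$ function with $|B|\le1$. Choose it to be supported inside the left half and odd about the center of that half.

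Each cube has parameters $u\in[0,1/2]$ and $\eta,\eta'\in\{-1,1\}$. On that cube, $X$ has density $1+u\varsigma$. Put

$$\bar p_3=h/8,\quad\bar p_2=H-\bar p_3,\quad a_3=a,\quad a_2=-a\bar p_3/\bar p_2,\quad\bar r_2=\tfrac14+2b,\quad\bar r_3=\bar r_2+3ab.$$

Zone $j\in\{2,3\}$ has probability $\bar p_j(1+a_j\eta B)$, and these two probabilities sum to $H$. Set

$$r_j=\bar r_j+\frac{b\eta'B}{1+a_j\eta B}.$$

Since $|a_j|\le a\le1/5$, we have $0\le w_2\le3.25b$ and $0\le w_3\le5.5ab$. So this is a valid threshold model with $w_2+w_3\le1/4$. By (13), condition (11) holds and $w_2,w_3$ are $\beta$-smooth with bounded norm. Also $w_2\lesssim H^\kappa$ and $w_3\lesssim p^\kappa$. The law is therefore in $\mathcal P$.

Because $\Delta=\mathbb E\,r_3(X)$ and $B$ is odd,

$$\Delta=\bar r_3-ab\sum_Q(1+u_Q)\,\eta_Q\eta_Q'\int_Q\frac{B^2}{1-a^2B^2}\,dx.\tag{14}$$

The integrals in (14) are all equal and of order $\delta^d$.

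Let $\mathbb P_0$ be the law obtained by setting $u=\eta=\eta'=0$. On each cube, the likelihood ratio of one observation with respect to $\mathbb P_0$ is

$$(1+u\varsigma)(1+\eta f_1+\eta'f_2).\tag{15}$$

Here $f_1=f_2=0$ in zones 0 and 1, while in zone $j\in\{2,3\}$,

$$f_1=a_jB,\qquad f_2=bB\Big[\frac{1\{(A,Y)=(1,0)\}}{\bar r_j}-\frac{1\{(A,Y)=(0,0)\}}{3/4-\bar r_j}\Big].$$

Both functions are bounded by $1/5$. Under $\mathbb P_0(\cdot\mid E_Q)$ they have mean zero and are orthogonal, with second moments $O(a^2h/H)$ and $O(b^2)$.

**The term $D_3$.** We may assume $D_3\ge D_1$, since otherwise the first bound is stronger. Then $M\ge D_3$. Define $h$ by $nh^{D_3}=c$ for a small constant $c$. For $\sigma=\pm1$, the prior takes $u=0$, $\eta$ uniform and $\eta'=\sigma\eta$. By (14), $\Delta$ is constant under each prior, and the two values differ by order $h^\kappa$.

Condition on which observations fall in each $E_Q$. This assignment has the same law under both priors. If $E_Q$ contains $i$ observations, their mixture likelihood ratios $\mathcal L_\pm$ are at least $(3/5)^i$, and

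$$\mathcal L_+-\mathcal L_-=2\sum_{I,I'}\ \prod_{l\in I}f_1(O_l)\prod_{l\in I'}f_2(O_l).$$

The sum is over disjoint sets $I,I'$ that both have odd size. It has at most $3^i$ terms, and they are orthogonal. The squared Hellinger distance for this cube is therefore at most

$$C\,5^i\,1(i\ge2)\,a^2b^2h/H.$$

The count $i$ is binomial with mean $nH\delta^d\le nh^M\le c$, so $\mathbb E[5^i1(i\ge2)]\lesssim(nH\delta^d)^2$. Squared Hellinger distance is subadditive over independent cubes. For the whole sample it is thus at most

$$C\,\delta^{-d}(nH\delta^d)^2a^2b^2h/H\lesssim n^2h^{M+D_1}=c^2.$$

Taking $c$ small gives the bound $n^{-\kappa/D_3}$.

**The term $D_4$.** Define $h$ by $nh^{D_4}=e^{-\sqrt{\log n}}$. In each cube draw $i\in\{0,\dots,K\}$ with probability proportional to $\binom Ki\{1+i/(2K)\}^{-2}$. Set $u=i/(2K)$, draw $\eta$ uniformly and independently, and put $\eta'=\sigma(-1)^i\eta$.

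Suppose a cube contains fewer than $K$ observations. Expand the product of their likelihood ratios (15) and average over $\eta$. Every term that depends on $\sigma$ contains a factor $f_1$ and a factor $f_2$ at distinct observations. It vanishes unless both observations lie in the left half of the cube. As a function of $i$, the term is therefore $(-1)^i(1+u)^2$ times a polynomial in $u$ of degree less than $K$. By (12), its prior mean is zero.

Each cube has probability $\delta^d$ under every law. The total variation distance between the mixtures is consequently at most $\delta^{-d}(n\delta^d)^K\le\delta^{-d}n^{-3}\to0$.

The normalizing constant of the prior is at most $2^K$, and

$$\sum_{i=0}^K\frac{(-1)^i\binom Ki}{1+i/(2K)}=2K\int_0^1y^{2K-1}(1-y)^K\,dy=\binom{3K}K^{-1}\ge8^{-K}.$$

Hence $\mathbb E[(-1)^i(1+u)]\ge16^{-K}$. By (14), the prior means of $\Delta$ differ by

$$\epsilon_n\gtrsim16^{-K}h^\kappa\ge n^{-\kappa/D_4}e^{-C\sqrt{\log n}}.$$

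The prior variances are $O(\delta^dh^{2\kappa})=o(\epsilon_n^2)$. This proves the last bound. ∎

### B.4 Proof of Theorem 1 and Corollary 1

If $\chi M\le D$, then $\bar D=D$, and Theorems 2 and 3 give the stated bounds. It remains to check the sufficient conditions. By (1),

$$\chi M-D_2=(1-\chi)\{(\kappa\chi-1)d/\alpha-\chi-1\}.$$

This is nonpositive if $\chi=1$, which means $\beta=\kappa\alpha$. It is also nonpositive if $\kappa\chi\le1$, which means $\kappa\beta\le\alpha$ and always holds when $\kappa\le1$. If $D=D_1$, then $D_3\le D_1$, so $\chi M\le M\le D$. If $\chi<1$, then $\chi M\le M-\chi=D_4$ for all large $d$. This proves Theorem 1.

The two inequalities of Corollary 1 say that $D_2\le D_1$ and $M\le D_1$. Since $D_4\le M$, together they are equivalent to $D=D_1$. If they hold, Theorem 1 gives the oracle exponent. If either fails, then $D>D_1$, and Theorem 3 rules it out. ∎
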